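\documentclass[a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\Eg}{\mathbb{E}_{\gamma}}

\begin{document}
\title{A short proof of the asymptotics for the point process\\ with antipodal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\beta>0$, consider the point process
\begin{align*}
\frac{1}{Z_{n}}\prod_{1 \leq j < k \leq n} |e^{i\theta_{j}}+e^{i\theta_{k}}|^{\beta}\prod_{j=1}^{n} d\theta_{j}, \qquad \theta_{1},\ldots,\theta_{n} \in (-\pi,\pi].
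\end{align*}
Charlier found the large $n$ asymptotics of $Z_{n}$ and of the moment generating function of $n^{-1/2}\sum_{j}g(\theta_{j})$, for real $2\pi$-periodic $g\in C^{1,q}$ with $0<q\leq 1$. We give a short, self-contained proof. It yields the relative errors $\bigO(n^{-1})$ and $\bigO(n^{-q/2})$, which are the endpoints of the ranges obtained before.

We integrate over a Voronoi cell of the period lattice instead of a cube. The integrand has a Gaussian bound on the whole cell, and the asymptotics then follow from one mean and one variance.
\end{abstract}

\section{Introduction}

The particles of the circular $\beta$-ensemble repel one another through the factors $|e^{i\theta_{j}}-e^{i\theta_{k}}|^{\beta}$. Changing the sign in these factors gives an attractive Gibbs measure,
\begin{align}\label{process}
\frac{1}{Z_{n}}\prod_{1 \leq j < k \leq n} |e^{i\theta_{j}}+e^{i\theta_{k}}|^{\beta}\prod_{j=1}^{n} d\theta_{j}, \qquad \theta_{1},\ldots,\theta_{n} \in (-\pi,\pi],
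\end{align}
in which each particle is repelled by the antipodes of the others. It was introduced by Charlier \cite{Charlier}, together with a model with mirror-type interactions \cite{CharlierMirror}. The three theorems below are \cite[Theorems 1.1, 1.3 and 1.4]{Charlier} in slightly sharper form. Our contribution is their proof.

\medskip The first theorem says that the particles form a single small cluster. It is stated in \cite{Charlier} for $\epsilon<\frac{1}{8}$ and some $c>0$.

\begin{theorem}\label{thm:prob}
Let $\beta>0$, $\epsilon\in(0,\frac{1}{2})$ and $c\in(0,\frac{\beta}{16})$ be fixed. If $n$ is sufficiently large, then
\begin{align*}
\mathbb{P}\Big( \max_{1\leq j<n}|e^{i\theta_{j}}-e^{i\theta_{n}}| > n^{-\frac{1}{2}+\epsilon} \Big) \leq e^{-cn^{2\epsilon}}.
\end{align*}
\end{theorem}

The main theorem concerns the integral
\begin{align*}
I(f) = \int_{(-\pi,\pi]^{n}}\prod_{1 \leq j < k \leq n} |e^{i\theta_{j}}+e^{i\theta_{k}}|^{\beta}\prod_{j=1}^{n} e^{f(\theta_{j})} d\theta_{j},
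\end{align*}
which encodes the linear statistics of \eqref{process}. We write $g\in C^{1,q}$ if $g$ is differentiable and $g'$ is H\"older continuous with exponent $q$.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $q\in(0,1]$ be fixed, and let $g\in C^{1,q}$ be real-valued and $2\pi$-periodic. As $n\to\infty$, uniformly for $t$ in compact subsets of $\R$,
\begin{multline}\label{asymp I}
I(\tfrac{t}{\sqrt{n}}g) = 2^{\beta \frac{n(n-1)}{2}} \bigg( \frac{8\pi}{\beta n} \bigg)^{\frac{n-1}{2}}\sqrt{n} \, e^{-\frac{1}{2\beta}} \big( 1+\bigO(n^{-\frac{q}{2}}) \big) \\
\times \int_{-\pi}^{\pi}  \exp \bigg( t\sqrt{n}\, g(\theta) + \frac{2 g'(\theta)^{2}}{\beta}t^{2} \bigg) d\theta.
\end{multline}
Moreover,
\begin{align}\label{asymp Z}
Z_{n} = I(0) = 2^{\beta \frac{n(n-1)}{2}} \bigg( \frac{8\pi}{\beta n} \bigg)^{\frac{n-1}{2}}\sqrt{n} \, e^{-\frac{1}{2\beta}}\, 2\pi \big( 1+\bigO(n^{-1}) \big).
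\end{align}
\end{theorem}

In \cite{Charlier} the errors are $\bigO(n^{-\zeta})$, for any $\zeta<\frac{q}{2}$ in \eqref{asymp I} and any $\zeta<1$ in \eqref{asymp Z}. Dividing \eqref{asymp I} by \eqref{asymp Z} gives the generating function.

\begin{theorem}\label{thm:mgf}
Under the assumptions of Theorem \ref{thm:main}, and with the same uniformity in $t$,
\begin{align*}
\mathbb{E}\Big[e^{\frac{t}{\sqrt{n}} \sum_{j=1}^{n} g(\theta_{j})} \Big] = \frac{1+\bigO(n^{-\frac{q}{2}})}{2\pi} \int_{-\pi}^{\pi}  \exp \bigg( t\sqrt{n}\, g(\theta) + \frac{2 g'(\theta)^{2}}{\beta}t^{2} \bigg) d\theta.
\end{align*}
\end{theorem}

\paragraph{Comparison with earlier work.}
The only earlier proof of Theorem \ref{thm:main} that we know is the one in \cite{Charlier}. It follows McKay's enumeration of regular tournaments \cite{McKay} and has two parts. The integral over the small box $|\theta_{j}-\theta_{n}|\leq n^{-1/2+\epsilon}$ is evaluated with two results from the complex martingale theory of Isaev and McKay \cite[Theorem 4.3 and Lemma 4.6]{IsaevMcKay}. The rest of the torus is handled by cutting the circle into arcs and estimating three families of configurations, sorted by their numbers of distant particles. Isaev, McKay and Zhang \cite{IMZ} later obtained expansions to all orders for the tournament integral, which is a signed version of $Z_{n}$ with $\beta=1$. They also localize to a small box, and then apply a tail bound for cumulant expansions.

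The proof below needs none of these results, and it involves no small box and no arcs. It rests on three observations.
\begin{itemize}
\item[(i)] Lift each configuration from the circle to the line so that its variance is as small as possible. Then one Gaussian bound holds for all configurations. It confines the integral to a Euclidean ball whose radius does not depend on $n$.
\item[(ii)] On this ball, the integrand is at most a constant times its Gaussian approximation. The ratio of the two can therefore be linearized, and no exponential moment of the quartic correction is needed.
\item[(iii)] If $g$ is expanded at the centre of mass, the linear term vanishes, and the remainder is $\bigO(n^{-q/2})$ at every point of the ball. Thus $g$ drops out of the high-dimensional integral.
\end{itemize}

Several ingredients are borrowed. The Gaussian approximation with its quartic correction goes back to \cite{McKay}, and it is treated as a Gaussian expectation in \cite{IsaevMcKay, Charlier}. The lifts in (i) form the Voronoi cell of a lattice in the norm defined by the approximating Gaussian. Kuperberg, Lovett and Peled \cite[Section 4.2]{KLP} use such a cell as a domain for Fourier inversion. The centre of mass of the lift is the intrinsic (Fr\'echet) mean of circular statistics, see \cite{HH}. Our variance estimate is the usual one for $U$-statistics \cite{Hoeffding}.

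\section{Preliminary lemma}\label{section:prelim}

In this section $n\geq 2$, and all constants depend only on $\beta$. For $\bx\in\R^{n}$, put $\bar{x}=\frac{1}{n}\sum_{j=1}^{n}x_{j}$, $y_{j}=x_{j}-\bar{x}$, and
\begin{align*}
F(\bx) = \prod_{1\leq j<k\leq n}\big|\cos\tfrac{x_{j}-x_{k}}{2}\big|^{\beta}, \qquad S_{p}(\bx) = \sum_{1\leq j<k\leq n}(x_{j}-x_{k})^{p}, \quad p=2,4,6.
\end{align*}
Recall that
\begin{align}\label{variance}
\frac{1}{n}S_{2}(\bx) = \sum_{j=1}^{n}y_{j}^{2} = \min_{a\in\R}\sum_{j=1}^{n}(x_{j}-a)^{2}.
\end{align}

We identify $\R^{n-1}$ with $\{\bx\in\R^{n}:x_{n}=0\}$ and write $d\bx=dx_{1}\cdots dx_{n-1}$. On this space $S_{2}$ is positive definite. Its matrix $n\,\mathrm{Id}-\mathbf{1}\mathbf{1}^{T}$, where $\mathbf{1}=(1,\ldots,1)^{T}$, has determinant $n^{n-2}$ and inverse $\frac{1}{n}(\mathrm{Id}+\mathbf{1}\mathbf{1}^{T})$. Hence
\begin{align*}
G_{n} := \int_{\R^{n-1}}e^{-\frac{\beta}{8}S_{2}}d\bx = \sqrt{n}\,\bigg(\frac{8\pi}{\beta n}\bigg)^{\frac{n-1}{2}},
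\end{align*}
and $\gamma:=G_{n}^{-1}e^{-\frac{\beta}{8}S_{2}}d\bx$ is the law of $(\xi_{j}-\xi_{n})_{j}$, where $\xi_{1},\ldots,\xi_{n}$ are independent $\mathcal{N}(0,\frac{4}{\beta n})$ variables. In particular, under $\gamma$ each difference $x_{j}-x_{k}$ with $j\neq k$ is $\mathcal{N}(0,\frac{8}{\beta n})$, and two differences with no common index are independent.

Define
\begin{align*}
V &= \{\bx\in\R^{n-1}: S_{2}(\bx)\leq S_{2}(\bx+2\pi\bm) \mbox{ for all } \bm\in\Z^{n}\}, \\
B &= \{\bx\in V: S_{2}(\bx)\leq 64n/\beta\}.
\end{align*}
Since $S_{2}$ depends only on differences, it is enough to take $m_{n}=0$ in the definition of $V$. On each class of $\R^{n-1}$ modulo $2\pi\Z^{n-1}$ the form $S_{2}$ attains its minimum, and ties occur only on countably many hyperplanes. So, up to a null set, $V$ is a fundamental domain for $2\pi\Z^{n-1}$.

\begin{lemma}\label{lemma}
The following hold:
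\begin{itemize}
\item[\textup{(a)}] $\int_{V\setminus B}F\,d\bx \leq e^{-n}G_{n}$;
\item[\textup{(b)}] $F\leq Ce^{-\frac{\beta}{8}S_{2}}$ on $B$, for a constant $C$;
\item[\textup{(c)}] $\int_{B}F\,d\bx = e^{-\frac{1}{2\beta}}G_{n}\big(1+\bigO(n^{-1})\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|u\|$ be the distance from $u\in\R$ to $2\pi\Z$. Given $\bx\in V$ and $a\in\R$, choose $\bm\in\Z^{n}$ with $|x_{j}+2\pi m_{j}-a|=\|x_{j}-a\|$ for all $j$. By \eqref{variance} and the definition of $V$,
\begin{align}\label{key}
\sum_{j=1}^{n}y_{j}^{2} = \frac{S_{2}(\bx)}{n} \leq \frac{S_{2}(\bx+2\pi\bm)}{n} \leq \sum_{j=1}^{n}\|x_{j}-a\|^{2}.
\end{align}
We also use that, for some absolute constant $\delta>0$,
\begin{align}\label{cos}
|\cos\tfrac{u}{2}| \leq e^{-u^{2}/8} \qquad \mbox{for } |u|\leq\pi+\delta.
\end{align}
For $|u|<\pi$ this follows by integrating $\tan v\geq v$. It holds near $u=\pm\pi$ by continuity, because the left-hand side vanishes there.

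\medskip (a) Let $\bx\in V$. Taking $a=x_{k}$ in \eqref{key} and summing over $k$ gives $S_{2}(\bx)\leq 2\sum_{j<k}\|x_{j}-x_{k}\|^{2}$. Since $|\cos\frac{u}{2}|=\cos\frac{\|u\|}{2}$, it follows from \eqref{cos} that $F\leq e^{-\frac{\beta}{16}S_{2}}$ on $V$. On $V\setminus B$ we have $\frac{\beta}{32}S_{2}>2n$, and so
\begin{align*}
\int_{V\setminus B}F\,d\bx \leq e^{-2n}\int_{\R^{n-1}}e^{-\frac{\beta}{32}S_{2}}d\bx = e^{-2n}2^{n-1}G_{n} \leq e^{-n}G_{n}.
\end{align*}

(b) Let $\bx\in B$. Taking $a=\bar{x}$ in \eqref{key} gives $\sum_{j}y_{j}^{2}\leq\sum_{j}\|y_{j}\|^{2}$, which forces $|y_{j}|\leq\pi$ for every $j$. Consider the product
\begin{align*}
Fe^{\frac{\beta}{8}S_{2}} = \prod_{j<k}\Big(\big|\cos\tfrac{y_{j}-y_{k}}{2}\big|\,e^{(y_{j}-y_{k})^{2}/8}\Big)^{\beta}.
\end{align*}
Each factor is at most $e^{\beta\pi^{2}/2}$. By \eqref{cos}, a factor can exceed $1$ only if $|y_{j}-y_{k}|>\pi+\delta$, and then \emph{both} $|y_{j}|$ and $|y_{k}|$ exceed $\delta$. Since $\sum_{j}y_{j}^{2}\leq 64/\beta$, at most $64/(\beta\delta^{2})$ indices have this property. So the number of factors exceeding $1$ is bounded, and (b) follows.

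\medskip (c) Let $W=Fe^{\frac{\beta}{8}S_{2}}$ on $B$ and $W=0$ elsewhere, so that $\int_{B}F\,d\bx=G_{n}\Eg[W]$. Put
\begin{align*}
\Delta = \frac{\beta}{192}S_{4}-\frac{1}{2\beta}, \qquad R = \beta^{2}\Delta^{2}+S_{6}.
\end{align*}
We claim that, uniformly on all of $\R^{n-1}$,
\begin{align}\label{linearization}
W = e^{-\frac{1}{2\beta}}(1-\Delta)+\bigO(R).
\end{align}
Where $R>1$, this holds because $0\leq W\leq C$ by (b) and $|\Delta|\leq R/\beta$. Suppose that $R\leq 1$. Then all $|x_{j}-x_{k}|\leq 1$, so adding $2\pi\bm$ to $\bx$ cannot decrease any term of $S_{2}$, and $\bx\in V$. Also $\Delta\leq 1/\beta$, that is, $S_{4}\leq 288/\beta^{2}$. The Cauchy--Schwarz inequality gives $S_{2}\leq n\sqrt{S_{4}/2}\leq 12n/\beta$, so $\bx\in B$. From $\log\cos\frac{u}{2}=-\frac{u^{2}}{8}-\frac{u^{4}}{192}+\bigO(u^{6})$ for $|u|\leq 1$, we now get
\begin{align*}
W=\exp\Big(-\frac{1}{2\beta}-\Delta+\bigO(S_{6})\Big).
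\end{align*}
As $\Delta$ and $S_{6}$ are bounded when $R\leq1$, this proves \eqref{linearization}.

It remains to take expectations. Since $x_{j}-x_{k}\sim\mathcal{N}(0,\frac{8}{\beta n})$ under $\gamma$,
\begin{align*}
\Eg[\Delta] = \frac{\beta}{192}\binom{n}{2}\cdot 3\Big(\frac{8}{\beta n}\Big)^{2}-\frac{1}{2\beta} = -\frac{1}{2\beta n}, \qquad \Eg[S_{6}]=\bigO(n^{-1}).
\end{align*}
Two terms of $S_{4}$ are independent unless they share an index. There are $\bigO(n^{3})$ pairs of terms that do, and each has covariance $\bigO(n^{-4})$ by Cauchy--Schwarz. Hence $\mathrm{Var}_{\gamma}(\Delta)=\bigO(n^{-1})$ and $\Eg[R]=\bigO(n^{-1})$. Now \eqref{linearization} gives $\Eg[W]=e^{-\frac{1}{2\beta}}+\bigO(n^{-1})$.
\end{proof}

\section{Proof of Theorems \ref{thm:prob} and \ref{thm:main}}\label{section:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $h=tg$ and $L_{n}=\int_{-\pi}^{\pi}e^{\sqrt{n}\,h(\theta)}d\theta$. Constants may now also depend on $g$, $q$ and the compact set containing $t$. Since $g'$ is periodic and H\"older continuous, there is a constant $M$ such that $|h|\leq M$ and
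\begin{align}\label{taylor}
|h(\theta+u)-h(\theta)-uh'(\theta)| \leq M|u|^{1+q} \qquad \mbox{for all } \theta,u\in\R.
\end{align}

In $I(\frac{t}{\sqrt{n}}g)$, use $|e^{i\theta_{j}}+e^{i\theta_{k}}|=2|\cos\frac{\theta_{j}-\theta_{k}}{2}|$ and substitute $\theta_{j}=\theta_{n}+x_{j}$ for $j<n$. The integrand is $2\pi$-periodic in each of $x_{1},\ldots,x_{n-1},\theta_{n}$. We may therefore integrate $\bx$ over $V$ and then, for fixed $\bx$, replace the variable $\theta_{n}$ by $\theta=\theta_{n}+\bar{x}$. This gives the exact formula
\begin{align}\label{exact}
I(\tfrac{t}{\sqrt{n}}g) = 2^{\beta\frac{n(n-1)}{2}}\int_{V}FH\,d\bx, \qquad H(\bx) := \int_{-\pi}^{\pi}e^{\frac{1}{\sqrt{n}}\sum_{j=1}^{n}h(\theta+y_{j})}d\theta.
\end{align}
If $g\equiv 0$, then $H=2\pi$, and \eqref{asymp Z} follows from Lemma \ref{lemma} (a) and (c).

For general $g$, let $\bx\in B$, so that $\sum_{j}y_{j}=0$ and $\sum_{j}y_{j}^{2}\leq 64/\beta$. By \eqref{taylor} and the concavity of $v\mapsto v^{(1+q)/2}$,
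\begin{align*}
\bigg|\frac{1}{\sqrt{n}}\sum_{j=1}^{n}h(\theta+y_{j})-\sqrt{n}\,h(\theta)\bigg| \leq M\sqrt{n}\,\bigg(\frac{1}{n}\sum_{j=1}^{n}y_{j}^{2}\bigg)^{\frac{1+q}{2}} = \bigO(n^{-\frac{q}{2}}).
\end{align*}
Thus $H=(1+\bigO(n^{-q/2}))L_{n}$ uniformly on $B$. On $V\setminus B$ the trivial bound $H\leq e^{2M\sqrt{n}}L_{n}$ is enough, in view of the factor $e^{-n}$ in Lemma \ref{lemma} (a). With Lemma \ref{lemma} (c), we obtain
\begin{align}\label{reduced}
I(\tfrac{t}{\sqrt{n}}g) = 2^{\beta\frac{n(n-1)}{2}}G_{n}\,e^{-\frac{1}{2\beta}}\big(1+\bigO(n^{-\frac{q}{2}})\big)L_{n}.
\end{align}

Finally, we compare $L_{n}$ with the integral in \eqref{asymp I}. Let $\eta=Mn^{-q/2}$ and $s\in\R$. By \eqref{taylor}, $\sqrt{n}\,h(\theta)+sh'(\theta)$ differs from $\sqrt{n}\,h(\theta+s/\sqrt{n})$ by at most $\eta|s|^{1+q}\leq\eta(1+s^{2})$. A shift of $\theta$ does not change $L_{n}$, so
\begin{align*}
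e^{-\eta(1+s^{2})}L_{n} \leq \int_{-\pi}^{\pi}e^{\sqrt{n}\,h(\theta)+sh'(\theta)}d\theta \leq e^{\eta(1+s^{2})}L_{n}.
\end{align*}
Average these inequalities over $s\sim\mathcal{N}(0,4/\beta)$. The mean of $e^{sh'(\theta)}$ is $e^{2h'(\theta)^{2}/\beta}$. For large $n$, the mean of $e^{\pm\eta(1+s^{2})}$ is $e^{\pm\eta}(1\mp 8\eta/\beta)^{-1/2}=1+\bigO(\eta)$. Hence
\begin{align}\label{one dim}
\int_{-\pi}^{\pi}e^{\sqrt{n}\,h(\theta)+\frac{2}{\beta}h'(\theta)^{2}}d\theta = \big(1+\bigO(n^{-\frac{q}{2}})\big)L_{n}.
\end{align}
Together, \eqref{reduced} and \eqref{one dim} give \eqref{asymp I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Under \eqref{process}, let $\bx\in V$ be the almost surely unique representative of $(\theta_{j}-\theta_{n})_{j}$ modulo $2\pi\Z^{n-1}$. Its density on $V$ is $F/\int_{V}F\,d\bx$, and $|e^{i\theta_{j}}-e^{i\theta_{n}}|\leq|x_{j}|$. By the three parts of Lemma \ref{lemma}, there is a constant $C'$ such that, for large $n$ and all $r>0$,
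\begin{align*}
\mathbb{P}\Big(\max_{j<n}|x_{j}|>r\Big) \leq C'\Big(e^{-n}+\sum_{j<n}\gamma(|x_{j}|>r)\Big) \leq C'\big(e^{-n}+2ne^{-\frac{\beta}{16}nr^{2}}\big).
\end{align*}
Take $r=n^{-\frac{1}{2}+\epsilon}$. Since $2\epsilon<1$ and $c<\frac{\beta}{16}$, the right-hand side is at most $e^{-cn^{2\epsilon}}$ for large $n$.
\end{proof}

\begin{remark}
The proof of \eqref{one dim} works with any fixed nonnegative number in place of $2/\beta$. So Theorem \ref{thm:mgf} alone does not determine the variance of the subleading fluctuations. The description of these fluctuations in \cite{Charlier} is nevertheless correct in the following sense: for $\beta$ and $g$ as in Theorem \ref{thm:main},
\begin{align}\label{clt}
\bigg(\theta_{n},\ \frac{1}{\sqrt{n}}\sum_{j=1}^{n}\big(g(\theta_{j})-g(\theta_{n})\big)\bigg) \xrightarrow[n\to\infty]{\mathrm{law}} \big(U,\ g'(U)N\big),
\end{align}
where $U\sim\mathrm{Uniform}(-\pi,\pi]$ and $N\sim\mathcal{N}(0,4/\beta)$ are independent.

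Indeed, by rotation invariance, $\theta_{n}$ is uniform and independent of the vector $\bx$ in the last proof. By \eqref{linearization} and the moment bounds that follow it, $\Eg|W-e^{-\frac{1}{2\beta}}|=\bigO(n^{-1/2})$. With Lemma \ref{lemma} (a) and (c), this shows that the law of $\bx$ is within $\bigO(n^{-1/2})$ of $\gamma$ in total variation, so we may assume $\bx\sim\gamma$. The second coordinate on the left of \eqref{clt} equals $g'(\theta_{n})\sqrt{n}\,\bar{x}+\bigO(n^{-1/2}\sum_{j}|x_{j}|^{1+q})$. Here $\sqrt{n}\,\bar{x}\sim\mathcal{N}(0,\frac{4}{\beta}(1-\frac{1}{n}))$, and the remainder is $\bigO(n^{-q/2})$ in $L^{1}$. This proves \eqref{clt}.
\end{remark}

\end{document}
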